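# How Many Pre-Trained Models Cover Every Invariance Profile? A Square-Root Law for Positive Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Downstream tasks disagree about which transformations a feature should ignore. With $K$ augmentations at $L$ strengths there are $L^K$ invariance profiles, and Chavhan, Gouk, Li and Hospedales raised the problem of serving all of them with a compact ensemble. We study this problem for augmentations that act as positive self-adjoint contractions, which need not commute. We ask that linear combinations of a possibly random ensemble reproduce the predictor of every profile to accuracy $\epsilon$. For ridge readouts with parameter $\lambda\le1$ on normalised mean-embedding features, with $K\ge16$ and small $\epsilon$, we prove that the optimal worst-case ensemble size is
$$L^{\Theta\left(\min\left\{K,\ \sqrt{K/\lambda}\,\ln\frac1{\lambda\epsilon}\right\}\right)}.$$
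With non-negative fusion weights and vector-valued labels, it rises to $L^{\Theta(K)}$. An upper bound of $L^{O(\sqrt K\ln(1/\epsilon))}$ holds for every training procedure that is bounded and analytic in the augmentation operator, with a constant that depends on the radius of analyticity. In both settings, at fixed accuracy and regularity, polynomially many members suffice on average over any product distribution of profiles.

## 1. Introduction

The augmentations used in pre-training decide what a representation forgets. A feature that ignores orientation helps recognition and harms pose estimation, and experiments show that no one choice of augmentations suits every downstream task [14, 28]. A natural response is to pre-train several features and let each task combine them.

Chavhan et al. [10] identified two obstacles to this plan. The first is size: $K$ transformations at $L$ strengths appear to require $L^K$ models. The second is fusion, since a task's preferences are unknown in advance. Their method, QD4V, trains a small ensemble with diverse invariances and stacks its linear readouts. It performs well empirically, and they analyse its generalisation for a given ensemble. They leave open whether any ensemble much smaller than $L^K$ can replace the full collection.

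We answer this question for *positive* augmentations, a class that includes random flips and Gaussian rotations. At fixed accuracy and regularisation, the correct exponent is $\sqrt K$. The upper bound rests on extrapolation. A model trained with all $K$ augmentations is close to a signed combination of models that each use only $O(\sqrt K)$ of them. The coefficients do not depend on the data or on what the augmentations are. The argument applies to ridge readouts on mean embeddings, and to nonlinear pre-training that depends analytically on the augmentation operator.

Our second contribution is a pair of matching lower bounds for ridge readouts. The first gives the exponent in all four parameters $K,L,\lambda,\epsilon$, and holds even if the ensemble members are arbitrary learning algorithms. The second shows that negative weights are essential. For ridge members with vector-valued labels, selection, averaging and convex stacking all require $L^{\Omega(K)}$ models.

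In summary, we determine the worst-case ensemble size for ridge readouts up to a constant in the exponent, for both signed and non-negative fusion. We also show that good fusion weights can be learned from few validation labels, and that typical profiles under a product distribution need only polynomially many members.

## 2. Related Work

**Multiple invariances:** Several invariances have been provided through separate heads [28], separate networks [14], a diversity objective [10], and a network conditioned on the desired invariance [11]. The generalisation bounds in [10, 11] concern the cost of choosing within a given family. They do not say how large the family must be. Averaged features are a standard model of augmentation [2, 13]. Tahmasebi et al. [26] study how many group elements approximate one averaging operator, whereas we approximate exponentially many trained predictors at once.

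**Ensemble methods:** Stacking is due to Wolpert [27], and Breiman [8] recommended non-negative weights. Our separation between signed and non-negative stacking has a counterpart in communication complexity. The disjointness matrix has approximate rank $2^{\Theta(\sqrt K)}$ [1, 25] and approximate non-negative rank $2^{\Theta(K)}$ [18, 24]. Our non-negative lower bound adapts the direct-sum arguments of that literature [4, 7, 24].

**Polynomial approximation:** The square root goes back to polynomial approximations of AND [9, 22] and related extremal problems [6]. For sequential measurements it appears in bomb query complexity [19]. The closest earlier result is by Gao and Ji [15], who approximate an ordered product of $K$ noncommuting projections or positive contractions at degree $O(\sqrt{K\ln(1/\epsilon)})$ using a failure-counting polynomial. Our Lemma 2 is a version of that device, with real nodes and controlled coefficients. At fixed accuracy, counting monomials in such an approximation places the *operators* near a space of dimension $(KL)^{O(\sqrt K)}$. We span *trained predictors* by other trained predictors, remove the extra $\ln K$ from the exponent, and prove matching lower bounds on ensemble size.

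**Analytic dependence:** Cohen and DeVore [12] bound Kolmogorov widths under holomorphic maps, and Gunn [16] predicts data deletion from Taylor expansions of a learning algorithm. We use analytic continuation in the manner of Barvinok [5], together with Maurey's sampling argument [23].

## 3. Methodology

### 3.1. Background

**Augmentations:** Let $H$ be a real Hilbert space and let $L\ge2$. Augmentation $j\in[K]$ at strength $\ell\in[L]$ is represented by its averaging operator $A_{j,\ell}$ on $H$. Throughout, we assume that it is *positive*:
$$A_{j,\ell}=A_{j,\ell}^\top,\qquad 0\preceq A_{j,\ell}\preceq I.$$
If the transformations act orthogonally on $H$, this holds for a uniform element of a compact group and for a centred Gaussian element of a one-parameter group. It also holds for any inversion-symmetric random transformation applied with probability at most $1/2$. Irreversible operations such as cropping are generally excluded. We assume no relation between different operators.

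A *profile* is a vector $a\in[L]^K$, and its pipeline is
$$F_a=A_{K,a_K}\cdots A_{1,a_1}.$$
For $S\subseteq[K]$, let $F_{a,S}$ be the same product with the factors outside $S$ omitted. A *policy* is a convex combination of operators $F_{a,S}$.

**Tasks:** A task consists of a training set $(x_i,y_i)_{i\le m}$, with scalar or vector labels, and a test input distribution $P$. Predictors are compared in $L^2(P)$. For a fixed task, pre-training followed by readout is a map $\Theta$ from policies to predictors. We write $h_a=\Theta(F_a)$ and consider two settings.

**Ridge setting:** A backbone $\phi$ takes values in $H$, and each random transformation $T_{j,\ell}$ satisfies $\mathbb E\,\phi(T_{j,\ell}x)=A_{j,\ell}\phi(x)$. Thus $F_a\phi$ is the mean embedding for profile $a$. For $0<\lambda\le1$, let $\Theta(F)(x)=u^\top F\phi(x)$, where $u$ minimises
$$\frac1m\sum_i\|u^\top F\phi(x_i)-y_i\|^2+\lambda\|u\|_{\rm HS}^2 .$$
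Tasks are normalised so that
$$\frac1m\sum_i\phi(x_i)\phi(x_i)^\top\preceq I,\qquad \mathbb E_P\,\phi\phi^\top\preceq I,\qquad \frac1m\sum_i\|y_i\|^2\le1. \tag{1}$$

**Analytic setting:** For some $0<\varrho\le1$, the map $\Theta$ extends holomorphically to all complex operators at distance less than $\varrho$ from a policy, and $\|\Theta\|\le1$ there. Distance is measured in operator norm.

For example, take $H=L^2(\mu)$, where $\mu$ is a pre-training distribution preserved by the transformations. Train a network with analytic activations and bounded inputs by a fixed number of gradient steps on the expected augmented loss, and fit a regularised logistic readout. After rescaling, this procedure is analytic with $\varrho$ independent of $K$, $L$ and the augmentations (Appendix A).

For $0<\epsilon\le1/2$, put
$$k_\star=\begin{cases}\lambda^{-1/2}\ln\frac1{\lambda\epsilon}&\text{in the ridge setting,}\\[2pt] \ln\frac1\epsilon&\text{in the analytic setting.}\end{cases}$$
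Implied constants are absolute in the ridge setting. In the analytic setting they depend only on $\varrho$.

**Covering:** A *member* is a rule that turns a training set into a predictor. A *ridge member* does so by ridge regression, with any fixed feature map and any fixed positive ridge parameter. An ensemble of $N$ members is chosen before the task, possibly at random. It *$\epsilon$-covers* the profiles if, for each task, with probability at least $1/2$, every $h_a$ is within $\epsilon$ of a linear combination of the members' predictors. The weights may depend on the task and on $a$.

In the ridge setting, let $N^\star$ be the least $N$ such that every backbone and system of positive augmentations has an $\epsilon$-covering ensemble of $N$ ridge members. Define $N_+^\star$ in the same way with non-negative weights. Both are at most $L^K$.

### 3.2. Pre-training

The construction has two ingredients. The first replaces training by a polynomial built from its own Taylor coefficients.

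**Lemma 1.** *In either setting there are $F^\circ\in\{0,I\}$, $\Lambda\ge1$, a positive integer $k=O(k_\star)$ and real numbers $c_0,\dots,c_k$, depending only on $\epsilon$ and on $\lambda$ or $\varrho$, with the following properties.*

1. *For $\|Z\|<1/\Lambda$ we have $\Theta(F^\circ+Z)=\sum_{n\ge0}\Theta_n(Z,\dots,Z)$, where $\Theta_n$ is symmetric, complex $n$-linear and of norm at most $\Lambda^n$.*
2. *The polynomial $\Psi(F)=\sum_{n\le k}c_n\Theta_n(F-F^\circ,\dots,F-F^\circ)$ satisfies $\|\Psi(F_a)-h_a\|\le\epsilon/4$ for all $a$.*
3. *The number $B=1+\sum_{n\le k}|c_n|(2\Lambda)^n$ satisfies $\ln(B\Lambda/\epsilon)=O(k)$.*

*Here $F^\circ=0$ in the ridge setting and $F^\circ=I$ in the analytic setting.*

The second ingredient extrapolates from augmentations that are rarely applied to augmentations that are always applied.

**Lemma 2.** *Let $1\le s\le D$ be integers, $d=\lfloor14\sqrt{Ds}\rfloor$ and $t_i=1-e^{-i/D}$. There are real $\gamma_0,\dots,\gamma_d$ with $\sum_i\gamma_i=1$ and $\sum_i|\gamma_i|\le100^d$ such that every Hilbert-valued polynomial $g$ of degree at most $D$ satisfies*
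$$\Big\|g(1)-\sum_{i=0}^d\gamma_i\,g(t_i)\Big\|\le e^{-s}\max_{t\in\mathbb C,\ |1-t|\le1}\|g(t)\|.$$

Apply Lemma 2 with $s=\lceil\ln(8B/\epsilon)\rceil$ and $D=\max\{kK,s\}$, so that $d=O(k\sqrt K)$. For a tuple $\mathbf S=(S_1,\dots,S_k)$ of subsets of $[K]$, write $|\mathbf S|=\sum_i|S_i|$ and set
$$\sigma(\mathbf S)=\mathbf 1[\,|\mathbf S|\le10d\,]\sum_{i=0}^d\gamma_i\,t_i^{|\mathbf S|}(1-t_i)^{kK-|\mathbf S|},\qquad W=\sum_{\mathbf S}|\sigma(\mathbf S)|. \tag{2}$$

Draw $R$ tuples independently from $|\sigma|/W$. For each drawn tuple $\mathbf S$, each assignment $b$ of strengths to $\bigcup_iS_i$, and each $J\subseteq[k]$, train one member with the operator
$$F^\circ+\eta\sum_{i\in J}(F_{b,S_i}-F^\circ). \tag{3}$$
Section 4 specifies $R$ and $\eta$. In the analytic setting, (3) is a policy that applies each of a few short pipelines with probability $\eta$. In the ridge setting it gives a rescaled mean embedding. Every member uses at most $10d$ augmentations.

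### 3.3. Downstream Task Learning

**Decoder design:** To reproduce profile $a$, give member $(\mathbf S,b,J)$ weight zero unless $b$ agrees with $a$. If it does agree, use the weight
$$\frac WR\,\operatorname{sgn}\sigma(\mathbf S)\sum_{0\le n\le k:\ J\subseteq[n]}\frac{(-1)^{n-|J|}c_n}{n!\,\eta^n}. \tag{4}$$
Call the resulting stacked predictor $\hat h_a$.

**Decoder training strategy:** The preferred profile is unknown, so we use a validation set to aggregate the candidates $\hat h_a$. Section 5 bounds the statistical cost of this step.

### 3.4. Theoretical Analysis

Our main theorem determines the size of an optimal ensemble.

**Theorem 1.** *In the ridge setting with positive augmentations, for all $K\ge16$, $L\ge2$, $0<\lambda\le1$ and $0<\epsilon\le10^{-5}$,*
$$\ln N^\star=\Theta\left(\min\left\{K,\ \sqrt{\frac K\lambda}\,\ln\frac1{\lambda\epsilon}\right\}\ln L\right).$$
*The lower bound holds with scalar labels and with augmentations that are random flips, even if arbitrary members are allowed.*

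The upper bound follows from a guarantee that holds in both settings.

**Theorem 2.** *Assume positive augmentations, in either the ridge or the analytic setting, and let $0<\epsilon,\delta\le1/2$. The ensemble of Section 3.2 has at most*
$$L^{O(k_\star\sqrt K)}\ln(1/\delta)$$
*members. For each task, with probability at least $1-\delta$, we have $\|\hat h_a-h_a\|\le\epsilon$ for all $L^K$ profiles simultaneously.*

The proofs are in the supplementary material.

**Discussion:** The bounds do not involve the dimension, the number of training examples or a spectral gap. At fixed $\lambda$ and $\epsilon$, the ensemble size falls from $L^K$ to $L^{\Theta(\sqrt K)}$. Regularisation makes this saving possible: once $\lambda\le1/K$, Theorem 1 returns to $L^{\Theta(K)}$.

Positivity cannot be dropped from Theorem 2. On $(\mathbb R^{L+1})^{\otimes K}$, let $A_{j,\ell}$ swap $e_0$ and $e_\ell$ in factor $j$. The linear map $\Theta(F)=Fe_0^{\otimes K}/2$ then has $L^K$ orthogonal outputs of norm $1/2$.

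## 4. Implementation Details

**Parameters:** We take
$$R=\Big\lceil 16\,W^2B^2\epsilon^{-2}\Big(1+\sqrt{2\ln(L^K/\delta)}\Big)^2\Big\rceil,\qquad \eta=\frac{\epsilon}{16k\Lambda(2e)^k100^dB}.$$
Neither these parameters nor the weights (4) depend on the data or on the operators $A_{j,\ell}$.

**Limitations:** Our theorems count models, and their constants are not intended for small $K$. We bound the weights only by $\exp(O(k_\star^2\sqrt K))$, so the construction needs accurately trained members. The validation step searches $L^K$ weight vectors, although it trains no further models. For neural networks, $\varrho$ may shrink rapidly with training time. The lower bounds use feature spaces whose dimension grows rapidly with $K$.

## 5. Results

**Are negative fusion weights necessary?** QD4V leaves its weights unconstrained, and its authors report low or negative weights on members with unwanted invariances [10]. In the worst case, the square-root law depends on this freedom.

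**Theorem 3.** *Under the assumptions of Theorem 1, with vector-valued labels allowed,*
$$\ln N^\star_+=\Theta(K\ln L).$$

**Can a typical profile be served by a much smaller ensemble?** It can if the preferences for different transformations are independent. In that case it is enough to pre-train on random profiles.

**Theorem 4.** *Assume positive augmentations, in either setting. Let $0<\epsilon\le1/2$ and let $\pi$ be a product distribution on $[L]^K$. For some $N\le(KL)^{O(k_\star^2)}$ there is a real function $\mathcal K$, independent of the task, such that independent profiles $a,b_1,\dots,b_N\sim\pi$ satisfy*
$$\mathbb E\,\Big\|h_a-\frac1N\sum_{i=1}^N\mathcal K(a,b_i)\,h_{b_i}\Big\|^2\le\epsilon^2 .$$

This is consistent with Theorem 1, whose hard profiles have correlated strengths.

**Can the weights be learned from few labels?** Suppose that test labels lie in $[-1,1]$, and let $\mathcal R$ denote squared test risk. Given $M$ functions with values in $[-1,1]$ and $m'$ independent test examples, Audibert's empirical star algorithm [3] returns a convex combination of two of them. With probability at least $1-\delta$, its risk exceeds that of the best function by $O(\ln(M/\delta)/m')$.

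Apply this algorithm to the predictors $\hat h_a$, clipped to $[-1,1]$. Clipping cannot increase risk, so Theorem 2 and the triangle inequality give, with probability at least $1-2\delta$,
$$\mathcal R(\hat h)\le\min_a\Big(\sqrt{\mathcal R(h_a)}+\epsilon\Big)^2+O\Big(\frac{K\ln L+\ln(1/\delta)}{m'}\Big).$$
The validation term depends on neither the ensemble size nor the size of the weights.

**Is a large ensemble needed if only test error matters?** Covering asks for every profile's predictor, and it allows a shift between training and test inputs. The exponent $\sqrt K$ persists without either demand.

**Proposition 5.** *In the ridge setting, let $K\ge16$ and $r=\lfloor\sqrt K/4\rfloor$. There are positive augmentations and a family of fixed-design regression problems with the following properties. Labels lie in $\{\pm1\}$, each input appears once in training, $P$ is uniform on those inputs, and training and test labels have the same conditional law. For every ensemble of at most $L^r/8$ arbitrary members, some problem in the family satisfies*
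$$\mathbb E\Big[\inf_{h\in V}\mathcal R(h)-\min_a\mathcal R(h_a)\Big]\ge0.06,$$
*where $V$ is the span of the members' predictors.*

## 6. Conclusion

For positive augmentations and ridge readouts at fixed accuracy and regularisation, $L^{\Theta(\sqrt K)}$ pre-trained models are necessary and sufficient to cover $L^K$ invariance profiles in the worst case. The upper bound extends to analytic training procedures. With ridge members and vector-valued labels, the saving requires signed fusion. It remains open whether a diversity objective such as that of QD4V finds an optimal ensemble, and what the corresponding law is for irreversible augmentations.

## References

[1] S. Aaronson and A. Ambainis. Quantum search of spatial regions. *Theory of Computing*, 2005.

[2] A. Ashukha, A. Atanov, and D. Vetrov. Mean embeddings with test-time data augmentation for ensembling of representations. *ICML Workshop on Uncertainty and Robustness in Deep Learning*, 2021.

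[3] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[5] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[6] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.

[7] G. Braun and S. Pokutta. Common information and unique disjointness. *FOCS*, 2013.

[8] L. Breiman. Stacked regressions. *Machine Learning*, 1996.

[9] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[10] R. Chavhan, H. Gouk, D. Li, and T. Hospedales. Quality diversity for visual pre-training. *ICCV*, 2023.

[11] R. Chavhan, H. Gouk, J. Stuehmer, C. Heggan, M. Yaghoobi, and T. Hospedales. Amortised invariance learning for contrastive self-supervision. *ICLR*, 2023.

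[12] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 2016.

[13] T. Dao, A. Gu, A. Ratner, V. Smith, C. De Sa, and C. Ré. A kernel theory of modern data augmentation. *ICML*, 2019.

[14] L. Ericsson, H. Gouk, and T. Hospedales. Why do self-supervised models transfer? Investigating the impact of invariance on downstream tasks. *BMVC*, 2022.

[15] M. Gao and Z. Ji. Free-reflection quantum signal processing. arXiv:2612.21570, 2026.

[16] S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

[17] A. Kitaev, A. Shen, and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[18] G. Kol, S. Moran, A. Shpilka, and A. Yehudayoff. Approximate nonnegative rank is equivalent to the smooth rectangle bound. *ICALP*, 2014.

[19] C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.

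[20] B. Misra and E. C. G. Sudarshan. The Zeno's paradox in quantum theory. *J. Math. Phys.*, 1977.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[22] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[23] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

[24] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.

[25] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

[26] B. Tahmasebi, M. Weber, and S. Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.

[27] D. Wolpert. Stacked generalization. *Neural Networks*, 1992.

[28] T. Xiao, X. Wang, A. Efros, and T. Darrell. What should not be contrastive in contrastive learning. *ICLR*, 2021.

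# Supplementary Material

Transposition is extended complex-linearly to complex operators, and it preserves their norm. We write $T_j$ for the Chebyshev polynomials and use the following fact.

**Coefficient bound.** *If a polynomial of degree at most $d$ is bounded by $M$ on $[0,1]$, the absolute values of its coefficients sum to at most $3\cdot6^dM$.*

Indeed, its coefficients in the basis $T_j(2x-1)$ have modulus at most $2M$. The absolute coefficient sum of $T_j(2x-1)$ is $T_j(3)\le6^j$.

## A. Proof of Lemma 1

**Ridge setting.** Let $X$ and $Y$ have rows $\phi(x_i)^\top/\sqrt{m\lambda}$ and $y_i^\top/\sqrt{m\lambda}$. By (1), both $\|X\|$ and $\|Y\|_{\rm HS}$ are at most $\Lambda:=\lambda^{-1/2}$. With $\Phi=XF^\top$, the predictor is $\theta(F)^\top\phi$, where
$$\theta(F)=F^\top\Phi^\top(I+\Phi\Phi^\top)^{-1}Y. \tag{5}$$
The map $\theta\mapsto\theta^\top\phi$ is a contraction from the Hilbert–Schmidt norm to $L^2(P)$.

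Expand (5) at $F^\circ=0$. The term of degree $2i+2$ is $(-1)^iF^\top\Phi^\top(\Phi\Phi^\top)^iY$. It contains $2i+1$ copies of $X$ and one of $Y$, so its symmetrisation has norm at most $\Lambda^{2i+2}$. This proves property 1.

Let $p=\lceil\lambda^{-1/2}\ln(4/(\epsilon\sqrt\lambda))\rceil$, and define $q(x)=\sum_{i<p}q_ix^i$ by
$$1-(1+x)q(x)=\frac{T_p(1-2\lambda x)}{T_p(1+2\lambda)}.$$
This defines a polynomial because the right side equals $1$ at $x=-1$. We have
$$T_p(1+2\lambda)\ge\tfrac12(1+2\sqrt\lambda)^p\ge\tfrac12e^{p\sqrt\lambda}.$$
For a real contraction $F$, the spectrum of $\Phi\Phi^\top$ lies in $[0,1/\lambda]$. Since $\sqrt x/(1+x)\le1/2$, replacing the inverse in (5) by $q(\Phi\Phi^\top)$ changes $\theta$ by at most $e^{-p\sqrt\lambda}\Lambda\le\epsilon/4$. Property 2 follows with $k=2p$, $c_{2i+2}=(-1)^iq_i$, and all other $c_n$ zero.

Finally, $|q|\le2$ on $[0,1/\lambda]$, so the coefficient bound gives $\sum_i|q_i|\lambda^{-i}\le6^p$. Hence $B\le1+24^p/\lambda$. Since $\Lambda\le p$ and $\ln(1/\epsilon)\le p$, property 3 follows.

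**Analytic setting.** Take $F^\circ=I$. For operators $Z_i$ of norm one, $n!\,\Theta_n(Z_1,\dots,Z_n)$ is the coefficient of $z_1\cdots z_n$ in $\Theta(I+\sum_i z_iZ_i)$. Cauchy's estimate on $|z_i|<\varrho/n$ bounds it by $(n/\varrho)^n$. This gives property 1 with $\Lambda=e/\varrho$.

The function $f(z)=\Theta(I+z(F_a-I))$ is holomorphic and bounded by $1$ on
$$\Omega=\{z:\operatorname{dist}(z,[0,1])<\varrho/2\}.$$
Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real coefficients, and $\psi(\tau)=1$ for some $\tau\in(0,1)$ depending only on $\varrho$.

The Taylor coefficients of $f\circ\psi$ have norm at most $1$. Its Taylor polynomial of degree $k$, evaluated at $\tau$, is therefore within $\tau^{k+1}/(1-\tau)$ of $h_a$. That value equals $\Psi(F_a)$ for
$$c_n=\sum_{j=n}^k\tau^j\,[z^j]\psi(z)^n .$$
Since $|\psi|\le2$, we have $|c_n|\le2^n/(1-\tau)$. Take the least $k\ge1$ with $\tau^{k+1}/(1-\tau)\le\epsilon/4$. This gives properties 2 and 3. ∎

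**Neural networks are an example.** Let $H=L^2(\mu)$, and let $\omega$ be a finite-dimensional parameter. Suppose the loss is an everywhere real-analytic function of $\omega$ and of finitely many quantities
$$\langle\alpha(\omega),F\beta(\omega)\rangle\quad\text{or}\quad\langle F\alpha(\omega),F\beta(\omega)\rangle,$$
where $\alpha,\beta$ are real-analytic maps into $L^2(\mu)$. With analytic activations and bounded inputs, this includes expected augmented cross-entropy and quadratic invariance penalties. Run a fixed number of gradient steps from a fixed initial point, then apply a real-analytic map from $\omega$ to predictors. Ridge and $\ell_2$-regularised logistic readouts are such maps, by the implicit function theorem.

For real $\|F\|\le1$, induction on the steps places all iterates in a compact set independent of $F$. The update extends holomorphically, with bounded derivative, to complex $(\omega,F)$ within a fixed distance of these real pairs. A second induction shows that a sufficiently small complex perturbation of $F$ keeps every iterate in that neighbourhood, and keeps the last iterate where the readout is holomorphic and bounded. The radius and the bound depend on $F$ only through $\|F\|\le1$. Dividing by the bound gives the analytic setting.

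## B. Proof of Lemma 2

Let $r=\lceil\sqrt{41D/s}\rceil$, and define the polynomial $U$ of degree $r-1$ by
$$U(\sin^2\vartheta)=\frac{\sin^2(r\vartheta)}{r^2\sin^2\vartheta}.$$
Then $U(0)=1$, and $0\le U(u)\le\min\{1,1/(r^2u)\}$ on $(0,1]$. Put
$$Q(u)=U(u)^{s+1}\prod_{i=1}^s\Big(1-\frac u{t_i}\Big),\qquad Q(1-x)=\sum_i\gamma_ix^i .$$
The degree of $Q$ is at most $s+2s\sqrt{41D/s}\le14\sqrt{Ds}$, and $\sum_i\gamma_i=Q(0)=1$.

Write $g(t)=\sum_{j\le D}g_j(1-t)^j$. Then $g(1)=g_0$ and
$$\sum_i\gamma_ig(t_i)=\sum_jg_j\sum_i\gamma_ie^{-ij/D}=\sum_jg_jQ(t_j).$$
We have $Q(t_0)=1$ and $Q(t_j)=0$ for $1\le j\le s$.

For $1\le i\le j\le D$, concavity gives $t_j/t_i\le j/i$, and also $t_j\ge j/(2D)$. Since $41>2e^3$, every $j$ with $s<j\le D$ satisfies
$$|Q(t_j)|\le\Big(\frac s{e^3j}\Big)^{s+1}\Big(\frac{ej}s\Big)^s\le e^{-2s}\frac sj .$$
Thus $\sum_{j=1}^DQ(t_j)^2\le se^{-4s}\le e^{-2s}$. Parseval's identity bounds $\sum_j\|g_j\|^2$ by the squared maximum of $\|g\|$ on the disc. The error bound now follows from Cauchy–Schwarz.

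For $u\in(0,1]$, put $z=2Du/s$. The product in $Q$ has modulus at most $\prod_{i\le s}(1+sz/i)\le(e(1+z))^s$, while $U(u)\le\min\{1,1/z\}$. Hence $|Q|\le(2e)^s$ on $[0,1]$. The coefficient bound gives
$$\sum_i|\gamma_i|\le3\cdot6^d(2e)^s\le100^d. \qquad ∎$$

## C. Proof of Theorem 2

Fix a task and a profile $a$. Define
$$\Gamma_a(\mathbf S)=\sum_{n\le k}c_n\Theta_n(F_{a,S_1}-F^\circ,\dots,F_{a,S_n}-F^\circ),$$
which has norm at most $B$.

**Extrapolation.** Let $F_a(t)$ be the ordered product of the factors $(1-t)I+tA_{j,a_j}$. Each factor is normal, with spectrum in
$$\{\alpha+(1-\alpha)(1-t):0\le\alpha\le1\}.$$
It is therefore a contraction whenever $|1-t|\le1$. So $g(t)=\Psi(F_a(t))$ is a polynomial of degree at most $kK$, bounded by $B$ on that disc. By Lemma 2, $\sum_i\gamma_ig(t_i)$ is within $\epsilon/8$ of $\Psi(F_a)$.

For real $t\in[0,1]$, include every index in every $S_i$ independently with probability $t$. Multilinearity gives $g(t)=\mathbb E\,\Gamma_a(\mathbf S)$.

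At $t=t_i$, the size $|\mathbf S|$ is binomial with mean at most $d$. It exceeds $10d$ with probability at most $d^{10d}/(10d)!\le(e/10)^{10d}$. The truncation in (2) thus discards absolute mass at most
$$100^d(e/10)^{10d}\le e^{-d}\le e^{-s}.$$
In particular $0<W\le100^d$, and the truncation costs at most $\epsilon/8$. Including the error in Lemma 1, we obtain
$$\Big\|h_a-\sum_{\mathbf S}\sigma(\mathbf S)\Gamma_a(\mathbf S)\Big\|\le\epsilon/2. \tag{6}$$

**Sampling.** For $\mathbf S\sim|\sigma|/W$, the vector $W\operatorname{sgn}\sigma(\mathbf S)\,\Gamma_a(\mathbf S)$ has norm at most $WB$, and its mean is the sum in (6). An average of $R$ independent copies has expected deviation at most $WB/\sqrt R$. By McDiarmid's inequality, the deviation exceeds $WB(1+\sqrt{2u})/\sqrt R$ with probability at most $e^{-u}$.

Take $u=\ln(L^K/\delta)$. The sampling law does not depend on $a$. By a union bound, with probability at least $1-\delta$ the deviation is at most $\epsilon/4$ for every profile.

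**Realisation by members.** Put $Z_i=F_{a,S_i}-F^\circ$, so that $\|Z_i\|\le2$. Polarisation gives
$$\sum_{J\subseteq[n]}(-1)^{n-|J|}\,\Theta\Big(F^\circ+\eta\sum_{i\in J}Z_i\Big)=n!\,\eta^n\,\Theta_n(Z_1,\dots,Z_n)+E_n .$$
Terms of degree below $n$ cancel, and $E_n$ collects those of degree above $n$. Since $2k\eta\Lambda\le1/2$,
$$\frac{\|E_n\|}{n!\,\eta^n}\le\frac{2^{n+1}(2n\eta\Lambda)^{n+1}}{n!\,\eta^n}\le(2\Lambda)^n\cdot4k\Lambda(2e)^k\eta .$$
Substitute these finite differences for the $\Theta_n$ in the sample average. The result is exactly $\hat h_a$ with the weights (4), and the substitution costs at most $4k\Lambda(2e)^k\eta\,WB\le\epsilon/4$. The total error is at most $\epsilon$.

**Size.** There are at most $R\,2^kL^{10d}$ members. We have $W\le100^d$, $\ln(B/\epsilon)=O(k)$ and $d=O(k\sqrt K)$, so this number is at most $L^{O(k\sqrt K)}\ln(1/\delta)$. For each $a$, the absolute weights sum to at most $WB\eta^{-k}=\exp(O(k^2\sqrt K))$. ∎

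## D. Proof of Theorem 1

The upper bound follows from Theorem 2 and $N^\star\le L^K$.

For the lower bound, a sequence of nearby projections will rotate a vector with little loss, as in the Zeno effect [20]. Ridge regression will then chain many small rotations together, as in clock constructions [17] and tridiagonal lower bounds for optimisation [21].

Take $\phi(x)=x$. Any orthogonal projection $A$ is the averaging operator of a random flip, namely the one that applies $2A-I$ with probability $1/2$. Set
$$\tau=\Big\lfloor\frac1{8\sqrt\lambda}\ln\frac1{30\epsilon\sqrt\lambda}\Big\rfloor,\qquad r=\Big\lfloor\frac{\min\{K,\tau\sqrt K\}}4\Big\rfloor,\qquad \nu=\Big\lceil\frac r{\tau^2}\Big\rceil,\qquad T=\tau+1 .$$
The assumptions give $\tau\ge\max\{1,k_\star/32\}$ and $r\ge1$. We will show that any covering ensemble has $N\ge L^{r/2}$, which proves the theorem.

**The augmentations.** Let $E=(\mathbb R^{L+1})^{\otimes r}$ and $H=\mathbb R^T\otimes\mathbb R^2\otimes E$. For $t\in[T]$ and $\sigma\in\{0,1\}$, call $e_t\otimes e_\sigma\otimes E$ the *sector* $(t,\sigma)$. For $\ell\in[L]$ and $c\in[L]^r$, put
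$$v_\ell(\vartheta)=\cos\vartheta\,e_0+\sin\vartheta\,e_\ell,\qquad v_c(\vartheta)=\bigotimes_{i=1}^rv_{c_i}(\vartheta).$$
The vector $v_c(0)$ does not depend on $c$, whereas the vectors $v_c(\pi/2)$ are orthonormal. Let $\Delta=\pi/(2\tau)$ and $\vartheta_t=(t-1)\Delta$.

Use one augmentation for each pair $(i,p)$ with $i\in[r]$ and $0\le p\le\nu$, in lexicographic order. At strength $\ell$, it acts in sector $(t,\sigma)$ by projecting the $i$th factor of $E$ onto
$$v_\ell\big(\vartheta_{t+\sigma}+(-1)^\sigma p\Delta/(2\nu)\big).$$
One further augmentation projects $\mathbb R^2$ onto $e_+=(e_0+e_1)/\sqrt2$ at every strength. This uses
$$r(\nu+1)+1\le r^2/\tau^2+2r+1\le K/16+K/2+1\le K$$
augmentations. Any remaining ones are the identity.

Let $F_c$ be the pipeline that gives strength $c_i$ to all pairs $(i,p)$. Multiplying the projections gives
$$F_c=\frac\rho{\sqrt2}\sum_{t,\sigma}m_t\,\big(e_t\otimes e_\sigma\otimes v_c(\vartheta_{t+\sigma})\big)^\top,\qquad m_t=e_t\otimes e_+\otimes v_c(\vartheta_t+\Delta/2),$$
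where
$$\rho=\cos^{r\nu}\frac\Delta{2\nu}\ge1-\frac{\pi^2r}{32\nu\tau^2}\ge\frac12 .$$

**The task.** Put $\beta=1/(4\sqrt\lambda)\ge1/4$. Let $\beta_1=\beta_{2T-1}=\sqrt\beta/2$, let $\beta_{2T}=0$, and let $\beta_i=\beta$ for $1<i<2T-1$. Define $X:H\to\mathbb R^T\otimes E$ by
$$X(e_t\otimes e_\sigma\otimes\xi)=\frac{\sqrt2}\rho\,\beta_{2t-1+\sigma}\;e_{t+\sigma}\otimes\xi ,$$
where sector $(T,1)$ is mapped to zero. Each row of $X$ has at most two nonzero entries, different rows have disjoint supports, and every $\beta_i\le\beta$. Hence $\|X\|^2\le16\beta^2=1/\lambda$.

Let $Y=\lambda^{-1/2}e_1\otimes e_0^{\otimes r}$. As in Appendix A, $X$ and $Y$ specify a training set with scalar labels. Let $P=\mathcal N(0,I)$. This task satisfies (1) and does not depend on $c$.

**The ridge solutions.** Write $n_t=e_t\otimes v_c(\vartheta_t)$. Then $Y=\lambda^{-1/2}n_1$ and
$$\Phi=XF_c^\top=\sum_t(\beta_{2t-1}n_t+\beta_{2t}n_{t+1})\,m_t^\top .$$
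By (5), $\theta(F_c)=F_c^\top u$, where
$$z+\Phi u=Y,\qquad u-\Phi^\top z=0 .$$
The solution $(z,u)$ lies in the invariant subspace with orthonormal basis $n_1,m_1,\dots,n_T,m_T$. In this basis the system is tridiagonal, with unit diagonal and opposite off-diagonal entries $\pm\beta_i$.

Its leading minors satisfy $M_0=M_1=1$ and $M_{i+1}=M_i+\beta_i^2M_{i-1}$. Induction gives $M_i\le(1+\beta)^{i-1}$ for $1\le i<2T$, and then $M_{2T}\le\frac54(1+\beta)^{2\tau}$. By Cramer's rule,
$$|\langle u,m_T\rangle|=\frac{\prod_{i<2T}\beta_i}{\sqrt\lambda\,M_{2T}}=\frac{\beta^{2\tau}}{4\sqrt\lambda\,M_{2T}}\ge\frac{e^{-8\tau\sqrt\lambda}}{5\sqrt\lambda}.$$
The component of $\theta(F_c)$ in sector $(T,0)$ is therefore $\pm\alpha\,\xi_c$, where $\xi_c=e_T\otimes e_0\otimes v_c(\pi/2)$ and
$$\alpha=\frac\rho{\sqrt2}\,|\langle u,m_T\rangle|\ge\frac{e^{-8\tau\sqrt\lambda}}{15\sqrt\lambda}\ge2\epsilon .$$

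**Counting dimensions.** Some realisation of the ensemble covers every profile on this task. Project its predictors orthogonally in $L^2(P)$ onto the linear functions of sector $(T,0)$, and identify these functions with their coefficient vectors. The projections span a space of dimension at most $N$ that is within $\epsilon/\alpha\le1/2$ of each of the $L^r$ orthonormal vectors $\xi_c$. If $\Pi$ projects onto that space, then
$$N\ge\sum_c\|\Pi\xi_c\|^2\ge\tfrac34L^r\ge L^{r/2}. \qquad ∎$$

## E. Proof of Theorem 3

First suppose $L\ge16$, and let $n=\lfloor L/2\rfloor$. We use $2n$ of the strengths, arranged in $n$ pairs. Let $\mathcal S$ consist of the $2^n$ sets containing exactly one strength from each pair. Let $\mu_1^+$ be uniform on the pairs $(a,s)$ with $a\in s\in\mathcal S$, and let $\mu_1^-$ be uniform on those with $a\notin s$. Entropies $\mathsf H$ use natural logarithms.

**Lemma 3.** *Let $(a,s)$ have law proportional to $\mu_1^+(a,s)\,p(a)\,v(s)$, where $p,v\ge0$. Put*
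$$\beta=\frac{\mathbb E_{\mu_1^-}[pv]}{\mathbb E_{\mu_1^+}[pv]},\qquad \mathsf D=\ln(n2^{n-1})-\mathsf H(a\mid s)-\mathsf H(s\mid a).$$
*Then $\mathsf D\ge0$. If $\beta\le1/400$, then $\mathsf D\ge\frac12\ln n$.*

*Proof.* The conditional supports have sizes at most $n$ and $2^{n-1}$, which gives the first claim.

Normalise $p$ to a probability distribution, and write $p(s)=\sum_{\ell\in s}p(\ell)$. The law of $s$ is proportional to $v(s)p(s)$, so
$$\mathbb E[1-p(s)]\le\frac{\sum_sv(s)(1-p(s))}{\sum_sv(s)p(s)}=\beta .$$
Let $G=\{\ell:\Pr(\ell\notin s)\le1/20\}$. Markov's inequality gives $p(G^c)\le1/20$, so $G$ is nonempty. Given $s$, the law of $a$ is within $1-p(s)$ of $p$ in total variation. Hence $\Pr(a\notin G)\le1/10$.

The set $G$ contains at most one element of each pair. Writing $\mathsf h$ for binary entropy, we obtain
$$\mathsf H(a\mid s)\le\mathsf h(0.1)+\ln|G|+0.1\ln n,\qquad \mathsf H(s\mid a)\le(n-|G|)\ln2+|G|\,\mathsf h(0.05).$$
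Now $\mathsf h(0.1)+\ln2<1.02$, $\ln2-\mathsf h(0.05)>0.49$, and $0.49g-\ln g>0.28$ for all $g>0$. Thus $\mathsf D\ge0.9\ln n-0.74\ge\frac12\ln n$, because $n\ge8$. ∎

**The tasks.** Let $H=\mathbb R^{\mathcal S^K}$, $\phi(x)=x$ and $A_{j,\ell}e_s=\mathbf 1[\ell\in s_j]e_s$. These are commuting projections, and $F_ae_s=\chi(a,s)e_s$ with $\chi(a,s)=\prod_j\mathbf 1[a_j\in s_j]$.

Let $\mu^+=(\mu_1^+)^{\otimes K}$. Let $\mu^j$ replace its $j$th factor by $\mu_1^-$, and let $\mu^-$ be the average of the $\mu^j$. Then $\chi=1$ under $\mu^+$ and $\chi=0$ under $\mu^-$. Under both laws, $a$ is uniform. Put $\nu_a=\frac12\mu^+(\cdot\mid a)+\frac12\mu^-(\cdot\mid a)$.

Task $a$ has $m=|\mathcal S|^K$ inputs $x_s=\sqrt m\,e_s$, with vector labels $y_s=\sqrt{m\nu_a(s)}\,e_s$. Its test distribution is uniform on these inputs. It satisfies (1), and $h_a(x_s)=\chi(a,s)\,y_s/(1+\lambda)$.

**A non-negative factorisation.** Suppose $N$ ridge members cover the profiles with non-negative weights. By averaging, some realisation approximates $h_a$ on task $a$ for at least half of the profiles $a$. Let $w_i(a)\ge0$ be the weights for these profiles, and set $w_i(a)=0$ for the others.

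On the training inputs, member $i$ multiplies the labels by $G_i(G_i+m\lambda_iI)^{-1}$, where $G_i$ is its Gram matrix and $\lambda_i$ its ridge parameter. The diagonal entries $v_i(s)$ of this matrix are non-negative and do not depend on $a$. Put
$$M(a,s)=(1+\lambda)\sum_iw_i(a)v_i(s).$$
Considering only output coordinate $s$ at input $x_s$, every successful profile satisfies
$$\sum_s\nu_a(s)\big(M(a,s)-\chi(a,s)\big)^2\le4\epsilon^2.$$
Consequently,
$$Z:=\mathbb E_{\mu^+}M\ge\tfrac13,\qquad \mathbb E_{\mu^+}M^2\le2,\qquad \mathbb E_{\mu^-}M\le3\epsilon .$$

**The direct sum.** Draw $(i,a,s)$ from the law
$$q(i,a,s)=(1+\lambda)\,\mu^+(a,s)\,w_i(a)v_i(s)/Z.$$
By Jensen's inequality,
$$K\ln(n2^n)-\mathsf H(a,s\mid i)\le\mathsf H(i)+\mathbb E_q\ln(M/Z)\le\ln(18N). \tag{7}$$

Let $\omega_j=(i,a_{<j},s_{>j})$. Under $\mu^+$ and under $\mu^j$, given $(a_{<j},s_{>j})$, the variables $s_{<j}$, $a_{>j}$ and $(a_j,s_j)$ are independent. Summing out $s_{<j}$ and $a_{>j}$ shows that the $q$-law of $(a_j,s_j)$ given $\omega_j$ has the form in Lemma 3. The same calculation gives
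$$\mathbb E_q\,\beta(\omega_j)\le\mathbb E_{\mu^j}M/Z.$$
For uniform $j$, the mean of $\beta(\omega_j)$ is thus at most $9\epsilon$. So $\beta(\omega_j)\le1/400$ with probability at least $1/2$, and Lemma 3 gives
$$\sum_j\mathbb E_q\,\mathsf D(\omega_j)\ge\tfrac K4\ln n .$$

On the other hand, the chain rule and (7) give
$$\sum_j\mathsf H(a_j\mid s_j,\omega_j)\ge\mathsf H(a\mid s,i)\ge K\ln n-\ln(18N),$$
$$\sum_j\mathsf H(s_j\mid a_j,\omega_j)\ge\mathsf H(s\mid a,i)\ge K(n-1)\ln2-\ln(18N).$$
Hence $\sum_j\mathbb E_q\,\mathsf D(\omega_j)\le2\ln(18N)$, and so $18N\ge n^{K/8}$.

**Small $L$.** Sixteen two-strength augmentations can simulate one with sixteen strengths. Give the $\ell$th the strengths $I$ and $A_{j,\ell}$, and activate exactly one of them. For $2\le L<16$, the preceding argument therefore gives $18N\ge8^{\lfloor K/16\rfloor/8}$.

Appendix D gives $N_+^\star\ge N^\star\ge2$, so $(N_+^\star)^6\ge18N_+^\star$. In both cases $\ln N_+^\star=\Omega(K\ln L)$. The upper bound is $N_+^\star\le L^K$. ∎

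## F. Proof of Theorem 4

Fix $a$. Let $G(\zeta)$ be $\Psi$ applied to the ordered product of the factors $A_{j,a_j}+\zeta_j(I-A_{j,a_j})$. These factors are contractions for $|\zeta_j|\le1$. So $G(\zeta)=\sum_\alpha G_\alpha\zeta^\alpha$ has degree at most $k$ in each variable, and Parseval's identity gives $\sum_\alpha\|G_\alpha\|^2\le B^2$.

For $S\subseteq[K]$, Möbius inversion gives
$$D_S(a):=\sum_{U\subseteq S}(-1)^{|U|}G(\mathbf 1_U)=(-1)^{|S|}\sum_{\operatorname{supp}\alpha=S}G_\alpha .$$
The last sum has at most $k^{|S|}$ terms. By Cauchy–Schwarz,
$$\sum_Sk^{-|S|}\|D_S(a)\|^2\le B^2. \tag{8}$$

Let $\psi(a)=\Psi(F_a)$, and let $\psi=\sum_T\psi_T$ be its orthogonal Hoeffding decomposition under $\pi$. If $\mathbb E_j$ averages over $a_j$, then $\prod_{j\in S}(I-\mathbb E_j)$ is an orthogonal projection. It annihilates every term of $D_S$ with $U\ne\emptyset$, since that term does not depend on $a_j$ for $j\in U$. It therefore maps $D_S$ to $\sum_{T\supseteq S}\psi_T$. Averaging (8) over $a$ yields
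$$\sum_T(1+1/k)^{|T|}\,\mathbb E\|\psi_T\|^2\le B^2 .$$

Take $d'=\lceil2k\log_2(4B/\epsilon)\rceil=O(k^2)$. Since $(1+1/k)^k\ge2$, the components with $|T|>d'$ together have $L^2(\pi)$ norm at most $\epsilon/4$.

Let $V\subseteq L^2(\pi)$ be spanned by the real functions of at most $d'$ coordinates, so that $\dim V\le(KL+1)^{d'}$. Let $\mathcal K$ be the kernel of the orthogonal projection onto $V$. By Lemma 1, the projection of $a\mapsto h_a$, which is $\mathbb E_b\,\mathcal K(a,b)h_b$, has mean squared error at most $\epsilon^2/4$.

We have $\|h_b\|\le B$ and $\mathbb E\,\mathcal K(a,b)^2=\dim V$. Replacing the expectation over $b$ by $N$ samples therefore adds at most $B^2\dim V/N$ to the mean squared error. Taking $N=\lceil2B^2\dim V/\epsilon^2\rceil$ completes the proof. ∎

## G. Proof of Proposition 5

Use $E$, $v_\ell$ and $v_c$ from Appendix D, with the present value of $r$. Let $\nu=13r$, $\mathcal Z=\{0,1\}^{[L]^r}$, $H=E\otimes\mathbb R^{\mathcal Z}$ and $\phi(x)=x$.

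For $i\in[r]$ and $p\in[\nu]$, in lexicographic order, augmentation $(i,p)$ at strength $\ell$ projects the $i$th factor of $E$ onto $v_\ell(p\pi/(2\nu))$. A final augmentation projects onto the span of the vectors $v_c(\pi/2)\otimes e_z$ with $z_c=1$. This uses $13r^2+1\le K$ augmentations, and the rest are the identity.

The $m=|\mathcal Z|$ inputs are $x_z=\sqrt m\,e_0^{\otimes r}\otimes e_z$. The pipeline with strengths $c_1,\dots,c_r$ satisfies
$$F_cx_z=\sqrt m\,\rho\,z_c\,v_c(\pi/2)\otimes e_z,\qquad \rho^2=\cos^{2r\nu}\frac\pi{2\nu}\ge1-\frac{\pi^2}{52}>0.8 .$$

Choose $c\in[L]^r$ and signs $(\xi_z)_{z\in\mathcal Z}$ uniformly at random. In the problem they specify, the label of $x_z$ is $\xi_z$ if $z_c=1$, and is a fresh uniform sign otherwise. The training label vector $y$ is then uniform and independent of $c$. The regression function is $f_c(z)=z_cy_z$.

The predictor $h_c$ equals $\rho^2f_c/(\rho^2+\lambda)$. Its excess risk over $f_c$ is
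$$\frac12\Big(\frac\lambda{\rho^2+\lambda}\Big)^2<0.155 .$$

Condition on $y$ and on the ensemble. This fixes $V$ and leaves $c$ uniform. The $L^r$ functions $2f_c-y$ are orthonormal in $L^2(P)$ and orthogonal to $y$. Projecting onto $y^\perp$ and applying Bessel's inequality gives
$$\mathbb E_c\operatorname{dist}(f_c,V)^2\ge\frac14\Big(1-\frac{\dim V}{L^r}\Big)\ge\frac7{32}.$$
Averaged over the problems, the expected gap is at least $7/32-0.155>0.06$. It is therefore at least $0.06$ for one of them. ∎
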